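\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\sort}{\operatorname{sort}}

\begin{document}

\title{How Much Competition Makes Selections Immediate?\\
A Sharp Threshold for the Ranked Secretary Game\\ with Deferred Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the secretary game of Ezra, Feldman and Kupfer, $k$ agents observe the relative order of $n$ awards that arrive in random order. Each agent wants a better award than her competitors, and may take any past award that is still available. The game was proposed to explain immediate decisions as a result of competition. We determine how much competition is needed when ties are broken by a ranking of the agents.

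For $2\le k\le n/2$, every subgame perfect equilibrium obeys a sharp threshold at $k=e\ln n-\frac32\ln\ln n$, with a window of constant width. Below it, with high probability, the first best-so-far award to be taken is taken after its arrival. Above it, with high probability, every best-so-far award is taken on arrival. We also find what the option to defer is worth. In the limit $n\to\infty$, it raises the winning probability of the $j^{th}$ ranked agent by
$\Theta\big(k^{-3/(2e)}e^{-k/e}\min\{j,k+1-j\}^{-3/2}\big)$,
uniformly in $j$ and $k$. The benefit thus goes to the two ends of the ranking. Both results rest on a solution of the game for any number of agents, which locates the first selection up to a constant number of rounds, uniformly in $n$ and $k$.
\end{abstract}

\section{Introduction}

A decision maker in the secretary problem sees $n$ awards in a random order, and has to accept or reject each of them on the spot. For large $n$, her best chance of getting the maximal award is about $1/e$ \cite{GM}. The rule that decisions are immediate is commonly defended by an appeal to competition: a candidate who is kept waiting will be hired elsewhere.

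\paragraph{Competition as the Source of Immediacy.}
Ezra, Feldman and Kupfer \cite{EFK} turned this explanation into a game. There are $k$ agents, each of whom wants to end up with a better award than the others. An award stays available until somebody takes it, so the only reason to hurry is the presence of the other agents.

They solved the game when ties are broken uniformly at random. When ties are broken by a ranking of the agents, they described the threshold form of the strategies and treated the case of three agents. They also proved that, as $k$ grows, the winning probability of each fixed agent tends to its value in the game with immediate selections of Karlin and Lei \cite{KL}. They left the solution of the ranked game with $k$ agents as an open problem.

This limit theorem supports the explanation, but it concerns only payoffs. It does not say whether the agents actually stop deferring, how many competitors this takes, or who profits from deferral in the meantime. We answer these three questions for ranked tie-breaking.

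\subsection{Our Results and Techniques}

Throughout, agents observe only the relative order of the awards, and $2\le k\le n/2$. The results hold for all subgame perfect equilibria (SPEs), including randomized and history-dependent ones.

\subsubsection{The Time of Selections}

Our first result gives the number of agents at which deferral disappears, up to an additive constant.

\begin{theorem*}(Theorem \ref{thm:threshold})
Let $k^*=e\ln n-\frac32\ln\ln n$ and $r=|k-k^*|$, and consider any SPE. If $k\le k^*$, then with probability $1-O(e^{-r/e})$ the first best-so-far award to be taken is taken after the round of its arrival. If $k\ge k^*$, then with probability $1-O(2^{-r}+1/n)$ every best-so-far award is taken on arrival.
\end{theorem*}

Only about $\ln n$ awards are ever the best so far, so the critical number of agents is about $e$ times the number of such awards. Under random tie-breaking the first selection is made around round $n/k$ \cite{EFK}, and moving it to the first round takes a linear number of agents. Ranking the agents reduces this number to a logarithm.

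The proof uses a recursively defined sequence $\tau_2=\frac12$, $\tau_3\approx0.295,\dots$, which satisfies $\tau_\ell=\Theta(\ell^{-3/(2e)}e^{-\ell/e})$. We show that $\ell\ge2$ active agents start to take the best award so far at round $n\tau_\ell+O(1)$ (Theorem~\ref{thm:timing}). The error must be independent of $\ell$, since at the threshold $\ell$ grows with $n$ while $n\tau_\ell$ is a constant. We obtain such an error by pairing a guarantee that is available to every agent with an upper bound on the equilibrium payoff of the last agent.

\subsubsection{The Value of Deferral}

For every $k$, the winning probability of agent $j$ has a limit $p_{j,k}$ as $n\to\infty$. The limit is the same in all SPEs and is given by an explicit recursion (Theorem~\ref{thm:payoffs}). For three agents we get approximately $(0.409,0.295,0.295)$. This corrects the values $(0.38,0.31,0.31)$ in the arXiv version of \cite{EFK}; see Example~\ref{ex:three}. Let $q_j$ be the limiting probability that agent $j$ receives the maximal award under immediate selections. Our second result determines the gap between the two models at every rank.

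\begin{theorem*}(Theorem \ref{thm:value})
Uniformly over $1\le j\le k$,
\[
p_{j,k}-q_j=\Theta\left(\frac{k^{-3/(2e)}\,e^{-k/e}}{\min\{j,\,k+1-j\}^{3/2}}\right).
\]
\end{theorem*}

In particular, the top agent wins with probability $\frac1e+\Theta(k^{-3/(2e)}e^{-k/e})$. She and the bottom agent each collect a constant fraction of the total gain, while the median agent collects a $\Theta(k^{-3/2})$ fraction.

Intuitively, an agent profits from deferral when nearly everyone below her has left by the time she starts to select. This is most likely for the bottom agents, who have few agents below them. It is also worth much to the top agents, who wait the longest and have the most at stake. To prove the theorem, we compare the gain of agent $j$ with the probability that a certain decreasing Markov chain, started at $k$, visits $j$. The chain tends to make short steps near $k$, and then one long jump to a state near $1$.

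\subsection{Related Work}

\paragraph{Competing Agents.}
Our starting point is \cite{EFK}. The threshold form of the strategies, the coincidence of the two lowest thresholds, the inequality $p_{j,k}\ge q_j$, and the idea of bounding the gains by their sum all appear there. Immediate selections were studied by Immorlica, Kleinberg and Mahdian \cite{IKM} under random tie-breaking, and by Karlin and Lei \cite{KL} under ranked tie-breaking. Gensbittel, Pizarro and Renault \cite{GPR} compare competitive selection with and without recall when values come from a known distribution. Our recursion inserts a number into a sorted list, as in sequential stochastic assignment \cite{DLR}. The equal payoffs of the last two agents are an instance of rent equalization in preemption games \cite{FT}.

\paragraph{Secretaries with Several Choices.}
The sum $q_1+\dots+q_k$ is the value of the $k$-choice problem of Gilbert and Mosteller \cite{GM}; see \cite{MA,CCJ}. It is known to approach $1$ exponentially fast \cite{EFN}. Grau Ribas and S\'anchez Gal\'an \cite{GS} recently found the finite-$n$ corrections to its thresholds, for a fixed number of choices.

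\paragraph{Travelling Fronts.}
The coefficient $\frac32$ in our results is Bramson's logarithmic correction \cite{Bramson}. The expression $e\ln n-\frac32\ln\ln n$ also describes the height of a random recursive tree \cite{AF}. The recursion for $q_j$ is a close relative of a lattice front equation of Brunet and Derrida \cite{BD}, who derive the correction by singularity analysis; see \cite{BPT} for a rigorous treatment of a Brownian analogue. We borrow two ideas from this area: the comparison of fronts by their crossings \cite{KPP}, and ballot estimates for logarithmic barriers (see, e.g., \cite{BDZ}). We prove the versions that we need.

\subsection{Paper's Structure}
Section~\ref{sec:model} defines the game, and Section~\ref{sec:thresholds} defines and estimates the thresholds. Section~\ref{sec:time} treats the time of selections, and Section~\ref{sec:value} treats the winning probabilities. Section~\ref{sec:future} lists open problems. Two technical lemmas are proved in the appendix.

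\section{Model}
\label{sec:model}

There are $n$ distinct awards, which arrive one per round in a uniformly random order, and $k$ agents, where $2\le k\le n/2$. An agent is \emph{active} until she receives an award. In each round, after the arrival, the active agents simultaneously either pass or select an award that has arrived and is not yet assigned. A selected award goes to the agent with the smallest index among those who selected it. Play continues after round $n$ until everyone has an award. To make the game finite, we disallow passing from round $n$ on. The agent with the best assigned award \emph{wins}.

A \emph{history} consists of the relative order of the awards so far and of the past assignments. As in \cite{EFK}, it does not record unsuccessful selections. A strategy maps histories to distributions over actions, and agents randomize independently.

The \emph{rank} of an active agent is her position among the active agents, with rank $1$ at the top. The \emph{leader} is the best award so far, and a \emph{record} is an award that is the leader when it arrives. An \emph{open history at time $t$} is a history just before the selections of round $t$, in which the leader is available. A \emph{closed history at time $t$} is a history just after round $t$, in which the leader is assigned.

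The $t^{th}$ award is a record with probability $1/t$, independently of the past. Hence the time of the first record after $t$ is distributed as $\lceil t/U\rceil$, where $U$ is uniform on $(0,1)$ and a value above $n$ means that there is none. In particular, an agent who receives the leader in round $t\le n$ wins with probability at least $t/n$.

\paragraph{Equilibrium notion.}
A profile is an SPE if, after every history, no agent can raise her winning probability by deviating. Such profiles exist by backward induction. In \cite{EFK}, agents compare their probabilities of finishing first, second, and so on, lexicographically. An SPE for those preferences is an SPE in our sense, so our results apply to it.

\paragraph{Notation.}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $a^+$ for $\max\{a,0\}$.

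\section{The Thresholds}
\label{sec:thresholds}

This section is purely analytic. Its link to the equilibria is established in Sections~\ref{sec:time} and~\ref{sec:value}.

\subsection{Deferred Selections}

We define vectors $W^\ell(x),V^\ell(x)\in\mathbb{R}^\ell$ for $x\in[0,1]$, and set them to zero for $x>1$. They will be the limiting winning probabilities of $\ell$ active agents at open and closed histories at time $xn$. Let $\tau_1=1$ and $W^1(x)=(1)$, and put
\begin{equation}\label{eq:V}
V^\ell(x)=\E\big[W^\ell(x/U)\big],\qquad\text{that is,}\qquad \frac{V^\ell(x)}{x}=\int_x^1\frac{W^\ell(s)}{s^2}\,ds\quad(0<x\le1).
\end{equation}
For $\ell\ge2$ and $j<\ell$, let $T_j^\ell$ solve $V_j^{\ell-1}(x)=x$. Put $\tau_\ell=T_{\ell-1}^\ell$ and
\begin{equation}\label{eq:W}
W^\ell(x)=\sort\big(V_1^{\ell-1}(y),\dots,V_{\ell-1}^{\ell-1}(y),\,y\big),\qquad y=\max\{x,\tau_\ell\},
\end{equation}
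where $\sort$ lists the entries from largest to smallest.

By induction, both vectors are continuous on $[0,1]$, positive on $[0,1)$, and sorted. Their coordinates sum to $1$ and $1-x$, respectively. By \eqref{eq:V}, $V_j^\ell(x)/x$ decreases strictly from $\infty$ to $0$, so the thresholds exist and are unique. Define $p_{j,\ell}=W_j^\ell(0)$. Then
\begin{equation}\label{eq:p}
p_{j,\ell}=V_j^{\ell-1}(\tau_\ell)\ge\tau_\ell\quad(j<\ell),\qquad p_{\ell-1,\ell}=p_{\ell,\ell}=\tau_\ell .
\end{equation}
The last coordinates $w_\ell=W_\ell^\ell$ and $v_\ell=V_\ell^\ell$ satisfy a recursion of their own.

\begin{observation}\label{obs:last}
We have $v_\ell(x)=\E[w_\ell(x/U)]$ and $w_{\ell+1}(x)=v_\ell(\max\{x,\tau_{\ell+1}\})$. These functions are nonincreasing, and $\frac12=\tau_2>\tau_3>\cdots$. On $[0,\tau_\ell]$, we have $w_\ell=\tau_\ell$, and $v_\ell$ is affine with slope at least $-1$.
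\end{observation}

\begin{proof}
The recursion holds since $v_\ell(y)\le y$ for $y\ge\tau_{\ell+1}$, and it preserves monotonicity. For $x\le\tau_\ell$, \eqref{eq:V} gives $v_\ell(x)=\tau_\ell-x+x\,v_\ell(\tau_\ell)/\tau_\ell$. Finally, $v_1(x)=1-x$, and $v_\ell(x)\le(1-x)\tau_\ell$ implies $\tau_{\ell+1}<\tau_\ell$.
\end{proof}

It is convenient to use the logarithmic time $u=\ln(1/x)$. Put $\sigma_\ell=\ln(1/\tau_\ell)$ and $F_j^\ell(u)=e^uV_j^\ell(e^{-u})$, with the conventions $F_0^{\ell-1}=\infty$ and $F_\ell^{\ell-1}=0$. Then $F_j^\ell(0)=0$, and \eqref{eq:V} and \eqref{eq:W} become
\begin{equation}\label{eq:F}
(F_j^\ell)'(u)=e^uW_j^\ell(e^{-u})=
\begin{cases}
\max\{F_j^{\ell-1}(u),1\}+\min\{F_{j-1}^{\ell-1}(u),1\}-1,&u\le\sigma_\ell,\\
e^u\,p_{j,\ell},&u\ge\sigma_\ell.
\end{cases}
\end{equation}

\subsection{Immediate Selections}

Let $q_j$ be the limit, as $n\to\infty$, of the probability that agent $j$ receives the maximal award in the equilibrium with immediate selections \cite{KL}. It does not depend on $k$, and $q_1+\dots+q_j$ is the limiting value of the $j$-choice secretary problem \cite{GM,MA}. The standard dynamic program for that problem says that its value from time $e^{-u}n$ on is $e^{-u}G_j(u)$, where $G_0=0$, $G_j(0)=0$ and $G_j'=\max\{G_j,1+G_{j-1}\}$.

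To solve it, let $h_0=1$ and $\theta_0=0$. Let $h_j(u)=\min\{1,\int_0^uh_{j-1}\}$, and let $\theta_j$ be the first point at which $h_j$ equals $1$. Then $h_j\le h_{j-1}$, so $\theta_j\ge\theta_{j-1}$. Put $g_j(u)=h_j(u)$ for $u\le\theta_j$, and $g_j(u)=e^{u-\theta_j}$ for $u\ge\theta_j$. Thus $g_{j+1}\le g_j$, $h_j=\min\{g_j,1\}$, and
\begin{equation}\label{eq:g}
g_j'=\max\{g_j,1\}+h_{j-1}-1 .
\end{equation}
Summing \eqref{eq:g} shows that $G_j=g_1+\dots+g_j$ satisfies $G_j'=G_j+1-h_j=\max\{G_j,1+G_{j-1}\}$. Hence $q_j=e^{-\theta_j}$. The first exponents are the familiar $1$, $\frac32$ and $\frac{47}{24}$.

Since $h_j(u)\le u^j/j!\to0$, the equation for $G_j$ gives $G_j(u)\to e^u-1$. Also $g_j'\ge g_j$, so $e^{-u}g_j(u)$ increases to $q_j$. Therefore
\begin{equation}\label{eq:gsum}
\sum_{j\ge1}g_j(u)=e^u-1,\qquad g_j(u)\le e^uq_j,\qquad \sum_{j\ge1}q_j=1 .
\end{equation}

\subsection{Growth of the Thresholds}

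\begin{proposition}\label{prop:growth}
The increments of $\theta$ lie in $[1/e,1]$, and those of $\sigma$ lie in $[1/e,\ln2]$. For every $j\ge1$ we have $\sigma_{j+1}\le\theta_j<\sigma_{j+4}$, and
\[
\tau_j\asymp q_j\asymp j^{-3/(2e)}e^{-j/e}.
\]
\end{proposition}

The proof uses three lemmas. The first compares the two models through the differences $D_j^\ell=F_j^\ell-g_j$.

\begin{lemma}\label{lem:dom}
For $j\le\ell$, the function $D_j^\ell$ is nonnegative and nondecreasing, and
\begin{equation}\label{eq:total}
0\le p_{j,\ell}-q_j\le\sum_{i>\ell}q_i,\qquad D_j^\ell(u)\le e^u\sum_{i>\ell}q_i .
\end{equation}
Moreover,
\begin{equation}\label{eq:source}
(D_j^\ell)'(u)\ge\min\big\{e^u(p_{j,\ell}-q_j),\ e^{u-\sigma_\ell}-1\big\}\qquad\text{for }u\ge\sigma_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:source} follows from \eqref{eq:F}, since $g_j'(u)\le\max\{e^uq_j,1\}$ and $p_{j,\ell}\ge\tau_\ell$. We show $(D_j^\ell)'\ge0$ and $p_{j,\ell}\ge q_j$ by induction on $\ell$. For $\ell=1$ we have $p_{1,1}=1$ and $\sigma_1=0$, so \eqref{eq:source} suffices.

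Let $\ell\ge2$. On $[0,\sigma_\ell]$, compare \eqref{eq:F} with \eqref{eq:g} term by term. For $j=\ell$, use that $g_\ell\le g_{\ell-1}\le F_{\ell-1}^{\ell-1}\le1$ there. This gives $(D_j^\ell)'\ge0$ on $[0,\sigma_\ell]$. If $\sigma_\ell\ge\theta_j$, this inequality at $u=\sigma_\ell$ reads $p_{j,\ell}\ge q_j$. Otherwise $p_{j,\ell}\ge\tau_\ell>q_j$. Now \eqref{eq:source} covers $u\ge\sigma_\ell$.

The upper bounds in \eqref{eq:total} follow by summing over $j$. Indeed, \eqref{eq:gsum} gives $\sum_{j\le\ell}(p_{j,\ell}-q_j)=\sum_{i>\ell}q_i$ and $\sum_{j\le\ell}D_j^\ell=\sum_{i>\ell}g_i$.
\end{proof}

The other two lemmas are proved in the appendix. Let $\Vol(b_1,\dots,b_m)$ be the volume of the set $\{0<z_1<\dots<z_m:\ z_r\le b_r\text{ for all }r\}$.

\begin{lemma}\label{lem:concave}
The sequences $(\theta_j)_{j\ge0}$ and $(\sigma_\ell)_{\ell\ge1}$ have nonincreasing increments.
\end{lemma}

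\begin{lemma}\label{lem:vol}
Let $0=b_0<b_1<\dots<b_m$ have nonincreasing increments, each at least $1/e$, and put $a_r=eb_r-r$. Then
\[
c\,(1+a_m/m)^m\,m^{-3/2}\le\Vol(b_1,b_1,b_2,\dots,b_{m-1})\le\Vol(b_1,\dots,b_m),
\]
where the middle term has $m$ arguments. If also $a_r\le A\ln(r+1)$ for all $r$, then both volumes are $\Theta(e^{a_m}m^{-3/2})$, with constants that depend only on $A$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Iterating $h_j(u)=\int_0^{\min\{u,\theta_j\}}h_{j-1}$ gives $\Vol(\theta_1,\dots,\theta_j)=1$. Thus $\theta_j\ge(j!)^{1/j}\ge j/e$. By Lemma~\ref{lem:concave}, all increments of $\theta$ lie between $1/e$ and $\theta_1=1$.

Apply Lemma~\ref{lem:vol} with $b_r=\theta_r$. Its first part gives $(1+a_j/j)^j\le Cj^{3/2}$, and hence $a_j\le\frac32\ln j+C$. Its second part now applies, and gives $e^{a_j}\asymp j^{3/2}$. This is the estimate for $q_j$.

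By \eqref{eq:p} and \eqref{eq:total},
\[
q_j\le\tau_{j+1}\le\tau_j\le\sum_{i\ge j}q_i\le\frac{q_j}{1-e^{-1/e}}<3.25\,q_j .
\]
So $\tau_j\asymp q_j$ and $\sigma_{j+1}\le\theta_j$. Since $e^{4/e}>3.25$, also $\sigma_{j+4}>\theta_j$. Finally $\sigma_j/j\to1/e$, so by Lemma~\ref{lem:concave} the increments of $\sigma$ lie between $1/e$ and $\sigma_2-\sigma_1=\ln2$.
\end{proof}

\section{The Time of Selections}
\label{sec:time}

The main result of this section is the following.

\begin{theorem}\label{thm:threshold}
Let $2\le k\le n/2$, $k^*=e\ln n-\frac32\ln\ln n$, and $r=|k-k^*|$. In every SPE:
\begin{enumerate}
\item If $k\le k^*$, then with probability at least $1-Ce^{-r/e}$, the first leader to be assigned is assigned after the round in which it arrived.
\item If $k\ge k^*$, then with probability at least $1-C2^{-r}-2/n$, every record is assigned in the round in which it arrives.
\end{enumerate}
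\end{theorem}

We derive it from a description of equilibrium play that is uniform in $n$ and $k$.

\begin{theorem}\label{thm:timing}
There is an absolute constant $C_0$ with the following property. Let $2\le k\le n/2$, and consider an SPE and an open history at time $t\le n$ with $\ell\ge2$ active agents.
\begin{enumerate}
\item If $t\le n\tau_\ell-7$, then all agents pass.
\item If $t>n\tau_\ell+C_0\min\{1,n\tau_\ell\}$, or if $t>n/2$, then the leader is surely assigned in round $t$.
\end{enumerate}
\end{theorem}

\subsection{General Observations}

\begin{lemma}\label{lem:basic}
Every SPE has the following properties.
\begin{enumerate}
\item[(a)] From an open history with at least one active agent, the winner is surely one of the active agents. If at least two are active, the top agent selects nothing but the leader.
\item[(b)] In round $t$, an agent of rank at most $n-t$ selects nothing but the leader, unless she is the only active agent and the leader is available.
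\item[(c)] An agent who receives the leader in round $t\le n$, while some other agent stays active, wins with probability exactly $t/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use backward induction. A lone agent can win surely by taking the leader, so suppose that at least two agents are active. If the leader is assigned in this round, no earlier assignment can win. If it is not, and someone stays active, then the next history is open and the induction hypothesis applies. It therefore suffices to prove the second statement.

Suppose that the top agent selects another award with positive probability. This action wins only on the event $E$ that all the others also leave in this round without the leader. Selecting the leader instead wins surely on $E$, and with positive probability outside $E$. So $E$ has probability one, and in equilibrium the top agent wins surely. But the second agent could win with positive probability by selecting the leader, a contradiction.

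(b) Consider the highest-ranked agent who selects an award other than the leader with positive probability. When she does so, she receives it. She then loses: this is clear if the leader is already assigned, and follows from (a) otherwise. Hence her equilibrium winning probability is zero. Suppose that her rank $j$ is at most $n-t$. She could pass, and then select the leader whenever it is available. If the next $j$ awards are records, she receives one of them, since each failure removes an agent above her. This wins with positive probability, a contradiction.

(c) She wins if no later record arrives. Otherwise, by (b), some agent is still active when the next record arrives, and she loses by (a).
\end{proof}

We use the following consequence throughout. At an open history at time $t\le n-k$ with at least two active agents, each agent either passes or selects the leader. Her choice between the two matters only if everyone above her passes, and in that case selecting is worth exactly $t/n$.

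\subsection{Locating the Selections}

We begin with a guarantee that rules out early selections.

\begin{lemma}\label{lem:guarantee}
Let $\ell\ge2$ and $n\tau_\ell\ge8$. There is an integer $t_\ell>n\tau_\ell-7$ such that, at every open history at time $t\le t_\ell$ with at most $\ell$ active agents, each of them can guarantee a winning probability of $t_\ell/n$.
\end{lemma}

\begin{proof}
Put $n_1=n$, and for $i<\ell$ put
\[
t_{i+1}=\lfloor n_i\tau_{i+1}\rfloor-1,\qquad n_{i+1}=t_{i+1}/\tau_{i+1}.
\]
Then $n_i-2/\tau_{i+1}<n_{i+1}\le n_i$. By Proposition~\ref{prop:growth},
$t_i>n\tau_i-2\sum_{i'\le i}\tau_i/\tau_{i'}>n\tau_i-7\ge1$.

We claim that at an open history at time $t\le n$ with at most $i$ active agents, each can guarantee $\frac{n_i}{n}w_i(t/n_i)$. For $i=\ell$ and $t\le t_\ell$ this is the lemma. For $i=1$ it is clear.

Assume the claim for $i$. At a closed history at time $s$ with at most $i$ active agents, an agent can wait for the next record. Since $\lceil s/U\rceil\le(s+1)/U$, this guarantees $\frac{n_i}{n}v_i((s+1)/n_i)$.

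Now consider an open history at time $t$ with at most $i+1$ active agents. Let the agent pass until round $t'=\max\{t,t_{i+1}\}$, and select the leader in that round if no leader has been assigned meanwhile. If she receives it, she gets at least $t_{i+1}/n$, which is the maximum of $\frac{n_{i+1}}{n}w_{i+1}$. Otherwise another agent receives a leader by round $t'$, and from then on she can guarantee
\[
\frac{n_i}{n}\,v_i\Big(\frac{t'+1}{n_i}\Big)\ge\frac{n_{i+1}}{n}\,v_i\Big(\frac{t'}{n_{i+1}}\Big)=\frac{n_{i+1}}{n}\,w_{i+1}\Big(\frac{t}{n_{i+1}}\Big).
\]
The inequality uses $(t'+1)/t'\le(t_{i+1}+1)/t_{i+1}\le n_i/n_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:timing}, part 1]
Here $n\tau_\ell\ge8$, $t<t_\ell$ and $t\le n-k$. The highest-ranked agent who selects the leader with positive probability would get exactly $t/n$. This is less than her guarantee.
\end{proof}

For part 2 we bound the winning probability of the last agent from above. We start with the second half of the game, where agents who cannot win may leave with other awards.

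\begin{lemma}\label{lem:half}
Consider an SPE and a history at time $t\in[n/2,n]$ with $\ell$ active agents. The last agent wins with probability at most $w_\ell(t/n)$ if the history is open, and at most $\E[w_\ell(\lceil t/U\rceil/n)]$ if it is closed. If it is open, $\ell\ge2$ and $t>n/2$, then the leader is surely assigned in round $t$.
\end{lemma}

\begin{proof}
Let $\pi_j(t)$ be the probability of exactly $j$ records after time $t$, and let $P_j(t)$ be the probability of at least $j$. With $s=\lceil t/U\rceil$, we have $\pi_j(t)=\E[\pi_{j-1}(s);s\le n]$, and likewise for $P_j$. On $[n/2,n]$ we have $\pi_0\ge\frac12\ge\pi_1$, so $\pi_j$ is nonincreasing in $j$ there.

Consider an agent of rank at most $j$ who selects the leader whenever it is available. By induction on $j$, she wins with probability at least $\pi_{j-1}(t)$ from an open history, and at least $\pi_j(t)$ from a closed one. Subtract these guarantees for the ranks $1,\dots,\ell-1$. The last agent is left with at most $P_{\ell-1}(t)$ at an open history, and at most $P_\ell(t)$ at a closed one. The stated bounds follow by induction on $\ell$, because $P_0=w_1=1$ and
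\[
P_\ell(t)\le\E[w_\ell(s/n)]\le v_\ell(t/n)=w_{\ell+1}(t/n).
\]

For the last statement, Lemma~\ref{lem:basic}(a) lets us assume that the top agent passes with positive probability, so $t<n$. When the top agent passes, the second agent gets more than $\frac12$ by selecting the leader. Any other action gives her less than $\frac12$, since either a lower agent takes the leader or the top agent can take it in the next round. When the top agent takes the leader, selecting it costs the second agent nothing. So the second agent selects the leader surely.
\end{proof}

Let $M_1=1$. For $\ell\ge2$, let $M_\ell=M_{\ell-1}\big(1+\frac{7}{n\tau_\ell}\big)$ if $n\tau_\ell>1$, and $M_\ell=M_{\ell-1}$ otherwise.

\begin{lemma}\label{lem:upper}
Consider an SPE and a history at time $t=xn\le n$ with $\ell$ active agents. The last agent wins with probability at most $M_\ell w_\ell(x)$ if the history is open, and at most $M_\ell v_\ell(x)$ if it is closed. If it is open, $\ell\ge2$ and $x>M_{\ell-1}v_{\ell-1}(x)$, then the leader is surely assigned in round $t$.
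\end{lemma}

\begin{proof}
We use induction on $\ell$; the case $\ell=1$ is clear. Let $\ell\ge2$, $M=M_{\ell-1}$, and $m=\lceil n/2\rceil\le n-k$. Call a time $t$ \emph{late} if $t>m$ or $t/n>Mv_{\ell-1}(t/n)$. Every time after a late time is late, and late times exceed $n\tau_\ell$.

\emph{Open histories at late times.} We show by backward induction on $t$ that the leader is surely assigned, and that the last agent gets at most $Mv_{\ell-1}(x)$. For $t>m$ this is Lemma~\ref{lem:half}.

Let $t\le m$ be late, and suppose that each agent of rank less than $\ell$ passes with positive probability. When all of them pass, the last agent gets $x$ by selecting, and at most $Mv_{\ell-1}(x+1/n)<x$ by passing. So she selects surely. Now consider the agent of rank $\ell-1$, on the event that everyone above her passes. She gets $x$ by selecting. By passing she becomes the last of $\ell-1$ agents at a closed history, and gets at most $Mv_{\ell-1}(x)<x$. So she too selects surely, a contradiction. Thus the leader surely goes to an agent of rank less than $\ell$, and the last agent gets at most $Mv_{\ell-1}(x)$.

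\emph{All open histories.} Follow the play until a late time is reached or the leader is assigned, and let $x'n$ be this time. At that point the last agent wins with probability at most $Mv_{\ell-1}(x')$. We have just shown this for a late time. At any other time, it is the induction hypothesis if another agent receives the leader. If she receives it herself, she gets $x'\le Mv_{\ell-1}(x')$.

By part 1 of Theorem~\ref{thm:timing}, $x'\ge\max\{x,\tau_\ell-7/n\}$. If $x\ge\tau_\ell$, which always holds when $n\tau_\ell\le1$, the bound is at most $Mw_\ell(x)$. Otherwise, by the slope bound of Observation~\ref{obs:last}, it is at most $M(\tau_\ell+7/n)=M_\ell w_\ell(x)$.

\emph{Closed histories.} For $t\ge m$, use Lemma~\ref{lem:half}. For $t<m$, nobody moves until the next record arrives or round $m$ ends. Apply the bound for open histories in the first case, and Lemma~\ref{lem:half} in the second. In all cases the last agent gets at most $M_\ell\,\E[w_\ell(\lceil t/U\rceil/n)]\le M_\ell v_\ell(x)$.
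\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:timing}, part 2]
The case $t>n/2$ is in Lemma~\ref{lem:half}. The $\tau_i$ decrease at least geometrically, so
\[
\ln M_\ell\le\sum_{i\le\ell:\ n\tau_i>1}\frac{7}{n\tau_i}\le C\min\Big\{1,\frac1{n\tau_\ell}\Big\}.
\]
Hence $M_{\ell-1}n\tau_\ell\le n\tau_\ell+C_0\min\{1,n\tau_\ell\}$ for a suitable $C_0$. If $t=xn$ exceeds this bound, then $x>M_{\ell-1}\tau_\ell\ge M_{\ell-1}v_{\ell-1}(x)$, and Lemma~\ref{lem:upper} applies.
\end{proof}

\subsection{The Critical Number of Agents}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Proposition~\ref{prop:growth}, $n\tau_{\lceil k^*\rceil}\asymp1$, and $e^{1/e}\le\tau_\ell/\tau_{\ell+1}\le2$ for all $\ell$.

\emph{Part 1.} Here $n\tau_k\ge ce^{r/e}$. Nobody selects another award than the leader in the first $n/2$ rounds. So by Theorem~\ref{thm:timing}, the first assignment of a leader occurs in the interval $(n\tau_k-7,\ n\tau_k+C_0+1]$. The probability that a record arrives in this interval is $O(1/(n\tau_k))=O(e^{-r/e})$.

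\emph{Part 2.} Let $k_0$ be the least integer with $(1+C_0)n\tau_{k_0}<1$. Then $k_0\le k^*+C$. Also $k_0>1+\log_2n$, since $\tau_{k_0}\ge2^{1-k_0}$.

Let $R_t$ be the number of records in the first $t$ rounds. The sequence $2^{R_{t-1}}/t$ is a nonnegative martingale that starts at $1$. By the maximal inequality, with probability at least $1-2^{k_0-k}\ge1-C2^{-r}$,
\begin{equation}\label{eq:good}
k-R_{t-1}\ge k_0-\log_2t>1\qquad\text{for all }t\le n .
\end{equation}

Assume \eqref{eq:good}, and let $\ell_t$ be the number of active agents at the start of round $t$. We show by induction on $t\le n-2$ that $\ell_t\ge\min\{k-R_{t-1},n-t\}\ge2$, and that a record in round $t$ is assigned at once.

If $t\le n/2$, the bound on $\ell_t$ gives $\ell_t\ge k_0-\log_2t$. Then $\tau_{\ell_t}\le t\tau_{k_0}$, so $t>(1+C_0)n\tau_{\ell_t}$ and Theorem~\ref{thm:timing} applies. If $t>n/2$, it applies because $\ell_t\ge2$. By Lemma~\ref{lem:basic}(b), $\ell_{t+1}\ge\min\{\ell_t,n-t\}-(R_t-R_{t-1})$, which completes the induction. Finally, a record arrives in one of the last two rounds with probability $2/n$.
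\end{proof}

\section{The Value of Deferral}
\label{sec:value}

\subsection{The $k$-Agent Game}

We first confirm that the recursion of Section~\ref{sec:thresholds} describes all equilibria.

\begin{theorem}\label{thm:payoffs}
Fix $k$ and let $n\to\infty$. Consider a history at time $xn\le n$ with $\ell$ active agents. Uniformly over SPEs and histories, the vector of their winning probabilities is $W^\ell(x)+o(1)$ if the history is open, and $V^\ell(x)+o(1)$ if it is closed. In particular, agent $j$ wins the game with probability $p_{j,k}+o(1)$.

Moreover, let $\ell\ge2$, and let $x>\tau_\ell$ be bounded away from the thresholds $T_j^\ell$. Then, for large $n$, an available leader goes to the smallest rank $j$ with $T_j^\ell<x$.
\end{theorem}

\begin{proof}
We use induction on $\ell$. From a closed history, nobody moves until the next record arrives or round $n-k$ ends. A record arrives in the last $k$ rounds with probability $k/n$. So by \eqref{eq:V} and uniform continuity, it suffices to treat open histories. The case $\ell=1$ is clear. So is the case $xn>n-k$, since then the top agent wins with probability $1-o(1)$, and $W^\ell(1)=(1,0,\dots,0)$.

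Let $\ell\ge2$ and $xn\le n-k$, and write $V=V^{\ell-1}(x)$. Let $\varepsilon=o(1)$ bound both the error in the induction hypothesis and the change of $V^{\ell-1}$ over a step of length $1/n$. Suppose that rank $j$ receives the leader with positive probability at this history. We claim that
\begin{equation}\label{eq:between}
V_j\le x+o(1)\quad\text{if }j<\ell,\qquad\qquad V_{j-1}\ge x-o(1)\quad\text{if }j>1 .
\end{equation}

For the first inequality, suppose that $V_j>x+2\varepsilon$, so that $x<\frac12$. Let everyone above rank $j$ pass, and let rank $j$ pass as well. If a lower agent takes the leader, she gets at least $V_j-\varepsilon>x$. Otherwise she can select the leader in the next round. This gives her $x+1/n$ if she succeeds, and at least $V_{j-1}-2\varepsilon>x$ if she fails. So passing is strictly better than selecting, a contradiction.

For the second inequality, if $xn\le n\tau_\ell+C_0$, then $V_{j-1}\ge v_{\ell-1}(x)\ge x-o(1)$. Otherwise the leader is surely assigned, so some agent selects it with probability one. Her rank is at least $j$. When everyone above rank $j-1$ passes, rank $j-1$ therefore gets at most $V_{j-1}+\varepsilon$ by passing, and $x$ by selecting. She passes with positive probability, so $V_{j-1}\ge x-\varepsilon$.

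When rank $j$ receives the leader, the winning probabilities are
\[
(V_1,\dots,V_{j-1},x,V_j,\dots,V_{\ell-1})+o(1).
\]
By \eqref{eq:between} this vector is sorted up to $o(1)$. Since $x>\tau_\ell-7/n$, it equals $W^\ell(x)+o(1)$. From an arbitrary open history at time $t$, the leader is assigned at time $\max\{t,n\tau_\ell\}+O(1)$, by Theorem~\ref{thm:timing}. As $W^\ell$ is constant on $[0,\tau_\ell]$, this proves the first statement. The second follows from \eqref{eq:between}, because each $V_j^{\ell-1}(x)/x$ is strictly decreasing.
\end{proof}

\begin{example}\label{ex:three}
For $x\le\frac12$, the recursion gives $V^2(x)=\big(\frac12-(1-\ln2)x,\ \frac12-x\ln2\big)$. Hence
\[
p_{1,3}=\frac{\ln2}{1+\ln2}\approx0.409,\qquad p_{2,3}=p_{3,3}=\tau_3=\frac1{2+2\ln2}\approx0.295 .
\]
Theorem 4.1 of \cite{EFK} states $0.38$ and $0.31$. Equation (6) of that paper weights each time $s>n/2$ by the probability $1/s$ of a record at $s$. However, agent $1$ takes only the \emph{first} record after $n/2$, which arrives at $s$ with probability $\frac{n/2}{s(s-1)}$. With this weight, their calculation gives the values above.
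\end{example}

\subsection{Immediate vs.\ Deferred Selections}

The main result of this section is the following.

\begin{theorem}\label{thm:value}
For all $1\le j\le k$,
\[
p_{j,k}-q_j\ \asymp\ \frac{k^{-3/(2e)}\,e^{-k/e}}{\min\{j,\,k+1-j\}^{3/2}} .
\]
\end{theorem}

Fix $j$, and write $y_\ell=(p_{j,\ell}-q_j)/\tau_\ell$ for $\ell\ge j$. By Proposition~\ref{prop:growth}, we need to show that $y_k\asymp\min\{j,k+1-j\}^{-3/2}$.

For $u\ge\theta_j$ we have $g_j'=g_j=e^uq_j\ge1$. By Lemma~\ref{lem:dom}, also $F_{j-1}^{\ell-1}\ge F_j^{\ell-1}\ge1$ there whenever $\ell>j$. So on $[\theta_j,\infty)$ the differences satisfy a linear system:
\begin{equation}\label{eq:linear}
(D_j^\ell)'(u)=\begin{cases}D_j^{\ell-1}(u),&u\le\sigma_\ell,\\ e^{u-\sigma_\ell}\,y_\ell,&u\ge\sigma_\ell,\end{cases}
\qquad\text{and}\qquad y_\ell=D_j^{\ell-1}(\sigma_\ell)\quad\text{if }\sigma_\ell\ge\theta_j .
\end{equation}
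We first estimate the basic solutions of this system, and then bound its initial values from both sides.

For a \emph{base} $i\ge1$, let $\varphi_i(u)=(e^{u-\sigma_i}-1)^+$ and $\Gamma(i,i)=1$. For $\ell>i$, let $\Gamma(\ell,i)=\varphi_{\ell-1}(\sigma_\ell)$, $\varphi_\ell(0)=0$, and
\begin{equation}\label{eq:phi}
\varphi_\ell'(u)=\begin{cases}\varphi_{\ell-1}(u),&u\le\sigma_\ell,\\ e^{u-\sigma_\ell}\,\Gamma(\ell,i),&u\ge\sigma_\ell.\end{cases}
\end{equation}

\begin{lemma}\label{lem:green}
For all $k>i\ge1$, we have $\Gamma(k,i)\asymp\omega(k,i)$, where $\omega(k,i)=\big(\frac1i+\frac1{k-i}\big)^{3/2}$.
\end{lemma}

\begin{proof}
Expand $\varphi_{k-1}(\sigma_k)$ as an iterated integral, and stop when the second case of \eqref{eq:phi} is first used. This gives
\begin{equation}\label{eq:renewal}
\Gamma(k,i)=\sum_{\ell=i}^{k-1}K(k,\ell)\,\Gamma(\ell,i).
\end{equation}
Here, with $m=k-\ell$ and $b_r=\sigma_{\ell+r}-\sigma_\ell$, the coefficient $K(k,\ell)$ is the integral of $e^{z_1}$ over
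\[
\{0<z_1<\dots<z_m:\ z_1\le b_1,\text{ and }z_r\le b_{r-1}\text{ for }r\ge2\}.
\]
For the base $i=1$ we have $\varphi_\ell=F_\ell^\ell$, so $\Gamma(\ell,1)=1$ for all $\ell$. Thus $\sum_{\ell<k}K(k,\ell)=1$. It follows that $K$ is the transition matrix of a decreasing Markov chain that ends at $1$, and $\Gamma(k,i)$ is the probability that the chain started at $k$ visits $i$.

We have $1\le e^{z_1}\le2$. By Proposition~\ref{prop:growth}, $eb_r-r=\frac32\ln\frac{\ell+r}{\ell}+O(1)\le C\ln(r+1)$. Lemma~\ref{lem:vol} therefore gives
\begin{equation}\label{eq:K}
K(k,\ell)\asymp(k/\ell)^{3/2}(k-\ell)^{-3/2}=\omega(k,\ell).
\end{equation}
This proves the lower bound, since $\Gamma\ge K$. It also shows that $K(k,1)\ge1-\rho$ for all $k\ge2$, with an absolute constant $\rho<1$. By Lemma~\ref{lem:concave}, the $b_r$ do not increase with $\ell$, so $K(k+1,\ell+1)\le K(k,\ell)$.

For the upper bound we use the standard device of isolating one long step. The bound is trivial for $i\le2$. Let $i\ge3$ and $L=\min\{k-i,i-2\}$. For every $s\ge0$,
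\begin{equation}\label{eq:rowcol}
\sum_{a\ge2}K^s(k,a)\le\rho^s,\qquad\sum_{a'=i}^{i+L}K^s(a',i)\le\rho^s .
\end{equation}
The first bound is immediate. For the second, a step of length $d$ within $[i,i+L]$ has probability at most $K(i,i-d)$, and $\sum_{d=1}^{i-2}K(i,i-d)\le\rho$.

A path from $k$ to $i$ with $r$ steps has a step $a\to a'$ with $a'<i+L$ and $a-a'\ge L/r$. By \eqref{eq:K}, the probability of such a step is at most $C(1/i+r/L)^{3/2}\le Cr^{3/2}\omega(k,i)$. Sum over its position in the path and over $a$ and $a'$, using \eqref{eq:rowcol}. This gives $K^r(k,i)\le Cr^{5/2}\rho^{r-1}\omega(k,i)$. Summing over $r$ completes the proof.
\end{proof}

The next lemma says that agents near the bottom gain a constant multiple of $\tau_\ell$.

\begin{lemma}\label{lem:bottom}
For $j\le\ell\le j+4$, we have $y_\ell\asymp1$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:total} and Proposition~\ref{prop:growth}. For the lower bound, $q_j\le\tau_{j+1}$ gives $y_j\ge1-e^{-1/e}$. It remains to show that, for every $\ell\ge j$,
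\[
2y_{\ell+1}\ge D_j^\ell(\sigma_{\ell+1})\ge\int_0^{1/e}\min\{y_\ell,z\}\,dz .
\]
The second inequality follows by integrating \eqref{eq:source}. The first follows from \eqref{eq:linear} if $\sigma_{\ell+1}\ge\theta_j$. Otherwise, put $d=\theta_j-\sigma_{\ell+1}>0$ and $F=F_j^\ell(\sigma_{\ell+1})\ge1$. By \eqref{eq:p}, $y_{\ell+1}=(F-1)+(1-e^{-d})$. Since $g_j'\le1$ on $[0,\theta_j]$, we get $D_j^\ell(\sigma_{\ell+1})\le(F-1)+\min\{d,1\}\le2y_{\ell+1}$.
\end{proof}

Conversely, an agent gains almost nothing if many agents remain below her at time $q_jn$. Let $\eta_m=\sup_{j\ge1}D_j^{j+m}(\theta_j)$.

\begin{lemma}\label{lem:eta}
For all $m\ge0$, we have $\eta_m\le Ce^{-m-1}/(m+1)!$.
\end{lemma}

\begin{proof}
By \eqref{eq:total} and Proposition~\ref{prop:growth}, $\eta_m\le Ce^{-m/e}$. Let $m\ge4$ be large enough that $\eta:=\eta_{m-1}\le\frac1{2e}$. We show that $\eta_m\le e\eta^2$. Then $\eta_m$ decays doubly exponentially, which implies the lemma.

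Since $\theta_j<\sigma_{j+m}$, the first case of \eqref{eq:F} applies on $[0,\theta_j]$. On this interval $F_j^{j+m-1}\le g_j+\eta$. The function $g_j$ has slope $1$ on $[\theta_{j-1},\theta_j]$, whose length is at least $1/e$. Subtracting \eqref{eq:g}, we get
\[
(D_j^{j+m})'(u)\le(u-\theta_j+\eta)^++D_{j-1}^{j-1+m}(u)\,\mathbf 1_{u<\theta_{j-1}}\qquad(0\le u\le\theta_j),
\]
where the last term is absent for $j=1$.

We claim that $D_j^{j+m}\le e\eta^2h_j$ on $[0,\theta_j]$, by induction on $j$. Integrating the last display gives
\[
D_j^{j+m}(u)\le\tfrac12\eta^2\,\mathbf 1_{u>\theta_j-\eta}+e\eta^2\,h_j(\min\{u,\theta_{j-1}\}).
\]
For $u\le\theta_j-\eta$, this is at most $e\eta^2h_j(u)$. The same is true for $u>\theta_j-\eta$, because then $h_j(u)-h_j(\theta_{j-1})=u-\theta_{j-1}\ge\frac1{2e}$. Taking $u=\theta_j$ gives $\eta_m\le e\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
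By Lemma~\ref{lem:bottom}, we may assume that $k>j+4$.

\emph{Lower bound.} Take the base $i=j+4$, so that $\sigma_i>\theta_j$. The functions $\varphi_\ell$ vanish on $[0,\sigma_i]$, while $D_j^\ell\ge0$. Comparing \eqref{eq:linear} with \eqref{eq:phi}, induction on $\ell\ge i$ gives $y_\ell\ge y_i\Gamma(\ell,i)$ and $D_j^\ell\ge y_i\varphi_\ell$. By Lemmas~\ref{lem:green} and~\ref{lem:bottom}, $y_k\ge c\,\omega(k,j+4)\ge c\,\omega(k,j)$.

\emph{Upper bound.} Take the base $i=j$. On $[\sigma_j,\sigma_{j+1}]$ we have $\varphi_{j+m}(u)\ge(u-\sigma_j)^{m+1}/(m+1)!$. Since $\theta_j\ge\sigma_{j+1}\ge\sigma_j+1/e$, it follows that $\varphi_{j+m}(\theta_j)\ge e^{-m-1}/(m+1)!$. By the three lemmas, there is an absolute constant $B$ such that
\[
D_j^\ell(\theta_j)\le B\varphi_\ell(\theta_j)\quad\text{for all }\ell\ge j,\qquad y_\ell\le B\,\Gamma(\ell,j)\quad\text{for }j\le\ell\le j+3 .
\]
We show by induction on $\ell\ge j$ that $y_\ell\le B\,\Gamma(\ell,j)$, and that $D_j^\ell\le B\varphi_\ell$ on $[\theta_j,\infty)$. For $\ell\ge j+4$, the first inequality holds because $y_\ell=D_j^{\ell-1}(\sigma_\ell)\le B\varphi_{\ell-1}(\sigma_\ell)$. Given the first inequality, \eqref{eq:linear} and \eqref{eq:phi} show that $(D_j^\ell)'\le B\varphi_\ell'$ on $[\theta_j,\infty)$, which gives the second. Hence $y_k\le C\omega(k,j)$.

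Finally, $\omega(k,j)\asymp\min\{j,k+1-j\}^{-3/2}$.
\end{proof}

\section{Discussion and Future Directions}
\label{sec:future}

Among ranked agents, logarithmically many competitors are enough to make the selection of best-so-far awards immediate. Payoffs approach those of the immediate game sooner. By Theorem~\ref{thm:value}, in the limit $n\to\infty$ the top agent's advantage over $1/e$ falls below $\varepsilon$ at $k=e\ln\frac1\varepsilon-\frac32\ln\ln\frac1\varepsilon+O(1)$. The threshold of Theorem~\ref{thm:threshold} is this expression at $\varepsilon=1/n$, the value of waiting for one round.

Several questions remain open.
\begin{itemize}
\item The critical number of agents is logarithmic under ranked tie-breaking and linear under uniform tie-breaking. What is it when ties are broken by a weighted lottery? The guarantee of Lemma~\ref{lem:guarantee} holds for any tie-breaking rule, but our equilibrium arguments use the ranking.
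\item Theorem~\ref{thm:value} determines each gain up to a constant factor. Do the shares of the total gain that go to the top agent and to the bottom agent converge as $k\to\infty$?
\item Is there a similar threshold when agents care about the expected rank of their award, or when each agent may select several awards?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:concave}}

Let $\psi(z)=1$ or $\psi(z)=e^z$. Consider a nonnegative function $f$ on $\mathbb{R}$ that vanishes near $-\infty$ and is eventually at least $1$. Its \emph{hitting time} is the first $\zeta$ with $\int_{-\infty}^\zeta f=1$. Define $\Phi f(u)=\int_{-\infty}^uf$ for $u\le\zeta$, and $\Phi f(u)=\psi(u-\zeta)$ for $u\ge\zeta$. The map $\Phi$ commutes with shifts.

Let $f_0(u)=\psi(u)\mathbf 1_{u\ge0}$ and $f_j=\Phi f_{j-1}$. Let $\zeta_0=0$, and let $\zeta_j$ be the hitting time of $f_{j-1}$. For $\psi=1$, we have $f_j=h_j$ and $\zeta_j=\theta_j$. For $\psi(z)=e^z$, Observation~\ref{obs:last} gives $f_j(u)=e^uw_{j+1}(e^{-u})$ and $\zeta_j=\sigma_{j+1}$. So it suffices to show that $\zeta$ has nonincreasing increments.

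Write $f\succeq\tilde f$ if, for some $z\in[-\infty,\infty]$, we have $f\ge\tilde f$ to the left of $z$ and $f\le\tilde f$ to the right of $z$. In that case $\Delta(u)=\int_{-\infty}^u(f-\tilde f)$ starts at zero, is first nondecreasing, and is then nonincreasing. Let $\alpha$ and $\beta$ be the hitting times of $f$ and $\tilde f$.
\begin{itemize}
\item If $\alpha\le\beta$, then $\Delta(\alpha)\ge0$, so $\Delta\ge0$ on $(-\infty,\alpha]$. Since $\psi$ is nondecreasing and $\psi(0)=1$, we get $\Phi f\ge\Phi\tilde f$ everywhere.
\item If $\alpha>\beta$, then $\Phi f-\Phi\tilde f$ equals $\Delta$ on $(-\infty,\beta]$, and is nonpositive afterwards.
\end{itemize}
In both cases $\Phi f\succeq\Phi\tilde f$.

For every $s$ we have $f_1(\cdot+s)\succeq f_0$. Indeed, if $s\ge\zeta_1$, then $f_1(\cdot+s)\ge f_0$ everywhere. If $s<\zeta_1$, take $z=0$ and use $f_1(u)\le\psi(u-\zeta_1)$. For $\psi(z)=e^z$, this last bound says that $e^u-1\le e^u/2$ on $[0,\ln2]$. By induction, $f_{j+1}(\cdot+s)\succeq f_j$ for all $j$ and $s$.

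Now take $s=\zeta_{j+1}-\zeta_j$. Then $f_{j+1}(\cdot+s)\ge f_j$ everywhere. For $j=0$ this was just shown. For $j\ge1$ it is the first case above, since $f_j(\cdot+s)$ and $f_{j-1}$ have the same hitting time. Comparing hitting times gives $\zeta_{j+2}-s\le\zeta_{j+1}$, as required. \qed

\section{Proof of Lemma~\ref{lem:vol}}

We use the classical formula (see, e.g., \cite{SP})
\begin{equation}\label{eq:abel}
\Vol(\alpha,\alpha+s,\dots,\alpha+(m-1)s)=\frac{\alpha(\alpha+ms)^{m-1}}{m!}\qquad(\alpha,s\ge0).
\end{equation}
It follows by induction on $m$, integrating over $z_1$.

\paragraph{Lower bound.}
Let $s=b_m/m=(1+a_m/m)/e$. By concavity, $b_r\ge rs$. The case $m=1$ is clear. For $m\ge2$, put $z_1=s-\alpha$ and apply \eqref{eq:abel} to the other variables:
\[
\Vol(b_1,b_1,\dots,b_{m-1})\ge\int_0^s\frac{\alpha(\alpha+(m-1)s)^{m-2}}{(m-1)!}\,d\alpha\ge\frac{s^m(m-1)^{m-2}}{2\,(m-1)!}\ge c\,(es)^m m^{-3/2}.
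\]
The inequality between the two volumes is an inclusion of sets. If $a_m\le A\ln(m+1)$, then $(es)^m\ge e^{a_m-a_m^2/(2m)}=\Omega(e^{a_m})$.

\paragraph{Upper bound.}
Here constants may depend on $A$, and we may assume that $m\ge2$. The sequence $a_r$ is nonnegative and nondecreasing. Extend it by $a_r=a_m$ for $r>m$. Let $X_r=\sum_{i\le r}(\xi_i-1)$, where the $\xi_i$ are independent exponential variables with mean $1$. Let $T$ be the first $r$ with $X_r>a_r$; it is finite almost surely.

The partial sums of $\xi_1,\dots,\xi_m$ have density $e^{-z_m}$ on $\{0<z_1<\dots<z_m\}$. Rescaling by $e$ therefore gives
\[
\Vol(b_1,\dots,b_m)=\E[e^{X_m};\,T>m].
\]
In the same way, \eqref{eq:abel} gives, for a constant barrier $a\ge0$ and $r\ge1$,
\begin{equation}\label{eq:flat}
\E\Big[e^{X_r};\ \max_{i\le r}X_i\le a\Big]=e^{-r}\,\frac{(a+1)(a+1+r)^{r-1}}{r!}\le C(a+1)e^a\,r^{-3/2}.
\end{equation}
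Using the exponential tail of $\xi_{r+1}$, and then \eqref{eq:flat} with $a=a_r$,
\[
\Pr[T=r+1]=e^{-a_{r+1}-1}\,\E[e^{X_r};T>r]\le C\ln(r+1)\,r^{-3/2}.
\]
Hence $\Pr[T>r]\le C\ln(r+1)/\sqrt r$. The overshoot at $T$ is exponential with mean $1$, so $\E[X_T]=\E[a_T+1]\le C$. Since $X_T>0$, optional stopping gives
\[
\E[-X_r;T>r]=\E[X_T;T\le r]\le C .
\]
Finally, condition on the walk up to time $r=\lfloor m/2\rfloor$, and apply \eqref{eq:flat} to the remaining steps with $a=a_m-X_r$. We obtain
\begin{align*}
\E[e^{X_m};T>m]&\le Ce^{a_m}m^{-3/2}\,\E[a_m+1-X_r;\,T>r]\\
&\le Ce^{a_m}m^{-3/2}\big((a_m+1)\Pr[T>r]+C\big)\le Ce^{a_m}m^{-3/2}.
\end{align*}
\qed

\end{document}
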